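# Exact Solution Volume and Optimal Partial Recall of Linear Associative Memories

Claude

*Autonomous unpublished manuscript*

**Abstract**

A language model is exposed to many more facts than it can retain. In the simplest model of factual recall, a $d\times d$ matrix must match each of $p$ Gaussian inputs to its own Gaussian target, and this is known to be possible up to the load $\alpha=p\log p/d^2=1/2$. The threshold was predicted from a replica calculation of the volume of solutions. Here, we determine that volume rigorously. More generally, for $p=d^{\gamma+o(1)}$ with any $\gamma\ge2$, we compute the free entropy of the matrices that recall at least $k\asymp d^2/\log p$ facts. The answer is the same for shared outputs and for independently resampled ones. For perfect recall, the free entropy is $\frac12\log(1-2\alpha)$ and two typical solutions have overlap $2\alpha$. Above capacity, the best matrix recalls $(x_c+o(1))\,d^2/(2\log p)$ facts, where $x_c\ge1$ solves $(1+\log x_c)/x_c=2/\gamma$. This number increases with $\gamma$, although each fact then has more competitors.

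## 1 Introduction

The number of facts that a language model retains is limited by its size (Allen-Zhu & Li, 2024). Linear associative memories, studied as models of factual recall by Cabannes et al. (2023) and Nichani et al. (2024), allow this limit to be examined exactly. A matrix $W\in\mathbb R^{d\times d}$ assigns the score $u^\top We$ to an input embedding $e$ and an output embedding $u$. A fact is recalled when its target has the highest score among $p$ candidates.

Giorlandino, Goldt & Maillard (2026a) analysed this problem in the manner of Gardner & Derrida (1988), through the volume of the set of matrices that recall all $p$ facts. They introduced a *decoupled* problem, in which every input has its own candidates. Using the replica method, they expanded its free entropy as the overlap between solutions tends to one, and deduced the capacity $\alpha_c=1/2$.

The threshold has since been proved. Barnfield et al. (2026) established it for shared outputs, using an explicit construction and a dual certificate. Giorlandino et al. (2026b) proved it for the decoupled problem, along with its extension to rank constraints, while their formula for the free entropy remains a replica prediction. Lee et al. (2026) determined the optimal fraction of recalled facts at a fixed load above the threshold.

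To our knowledge, two questions remain open. The first is the volume of solutions itself, whose analogue for the perceptron was established by Shcherbina & Tirozzi (2003). The second is how many facts can be recalled when there are polynomially more facts than parameters. This problem is not convex, since the memory may choose which facts to keep.

In this work, we answer both questions with one formula, valid for the original and the decoupled problems. It gives the volume of the matrices that recall at least $k$ facts, and the value of $k$ at which such matrices cease to exist. The threshold $\alpha_c=1/2$ and the optimal fraction at fixed load, without rank constraints, are special cases that we do not claim as new.

## 2 Recalling a subset of the associations: original and decoupled problems

The inputs $e_1,\dots,e_p$ are i.i.d. $\mathcal N(0,I_d)$. Input $\mu$ has a list of candidate outputs $(u^{(\mu)}_\rho)_{\rho\in[p]}$, and its target is $u_\mu:=u_\mu^{(\mu)}$. The outputs are independent of the inputs.

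**Original Problem (OP).** All inputs share one list: $u^{(\mu)}_\rho=u_\rho$, with $u_1,\dots,u_p$ i.i.d. $\mathcal N(0,I_d)$.

**Decoupled Problem (DP).** The $p^2$ vectors $u^{(\mu)}_\rho$ are i.i.d. $\mathcal N(0,I_d)$.

In either problem, the set of facts recalled by $W$ and the optimal number of recalled facts are

$$
\mathcal R(W)=\Big\{\mu\in[p]:\ u_\mu^\top We_\mu>\max_{\rho\ne\mu}u_\rho^{(\mu)\top}We_\mu\Big\},\qquad K=\max_{W\in\mathbb R^{d\times d}}|\mathcal R(W)|.
$$

All $p$ candidates compete, including the targets of facts that are not recalled.

## 3 Free entropy and optimal recall of linear associative memories

### 3.1 The volume of partial solutions

Let $\pi$ be the law of a $d\times d$ matrix with i.i.d. standard Gaussian entries, and define

$$
\mathcal V_k=\pi\{W:\ |\mathcal R(W)|\ge k\}.
$$

The volume studied by Giorlandino et al. (2026a) is $\mathcal V_p$ in the decoupled problem. We let $d\to\infty$ with $k\le p$ and

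$$
\frac{\log p}{\log d}\to\gamma\in[2,\infty),\qquad \frac{2k\log p}{d^2}\to x\in(0,\infty). \tag{1}
$$

Perfect recall at load $\alpha$ corresponds to $k=p$, $\gamma=2$ and $x=2\alpha$. Throughout, we write

$$
N=d^2,\quad \ell=\log p,\quad \tau=\sqrt{2\ell},\quad \theta=1-2/\gamma,\quad h(z)=z-1-\log z .
$$

Under (1), we have $k=p^{1-\theta+o(1)}$ and

$$
k\asymp N/\ell,\qquad k\tau^2=xN+o(N),\qquad k\log(p/k)=\theta xN/2+o(N). \tag{2}
$$

Define $r=r(x)\ge1$ and $x_c=x_c(\gamma)\ge1$ by

$$
h(r)=\theta x,\qquad \frac{1+\log x_c}{x_c}=\frac2\gamma .
$$

Both roots are unique by monotonicity. For $x\ge1$, the inequality $h(x)<\theta x$ is equivalent to $(1+\log x)/x>2/\gamma$. Hence $r>x$ when $x<x_c$, and $r<x$ when $x>x_c$.

**Insights on the Formula.** The following picture is heuristic and is not used in the proofs. The strongest competitor typically scores $\tau\|W\|_F$. Recalling a set $S$ of $k$ facts should therefore require $\langle W,H_S\rangle\ge k\tau\|W\|_F$, where $H_S=\sum_{\mu\in S}u_\mu e_\mu^\top$ is the Hebbian matrix of $S$. If $\|H_S\|_F^2=zkN$, this condition defines a cone of measure about $(1-x/z)^{N/2}$. The expected number of such sets $S$ is about $e^{N(\theta x-h(z))/2}$, so they should exist up to $z=r$. On this range, the product of the two factors is largest at $z=\min\{1+x,r\}$.

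### 3.2 Gardner analysis of the two problems

We say that an event holds with high probability (w.h.p.) if its probability tends to one. The main result is as follows.

**Theorem 1 (Free Entropy and Threshold for Partial Recall).** *Assume (1). The following hold in both (OP) and (DP).*

*(a) If $x<x_c$, then $d^{-2}\log\mathcal V_k$ converges in probability to*

$$
\varphi_\gamma(x)=
\begin{cases}
-x/\gamma, & r(x)\ge 1+x,\\[3pt]
\frac12\log\big(1-x/r(x)\big), & r(x)<1+x .
\end{cases} \tag{3}
$$

*The upper bound remains valid if $\pi$ is replaced by any deterministic sequence of probability measures.*

*(b) If $x>x_c$, then w.h.p. no matrix recalls $k$ facts.*

Using $h(r)=\theta x$, the two cases of (3) combine into the continuous function

$$
\varphi_\gamma(x)=\tfrac12\big[\theta x-x-h(\min\{1,r-x\})\big]. \tag{4}
$$

**Corollary 1 (Perfect Recall and Optimal Recall).** *The following hold in both problems, with convergence in probability.*

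*(a) If $p\log p/d^2\to\alpha\in(0,1/2)$, then $d^{-2}\log\mathcal V_p\to\frac12\log(1-2\alpha)$.*

*(b) If $\log p/\log d\to\gamma\in[2,\infty)$ and $\liminf p\log p/d^2>1/2$, then*

$$
K=(x_c+o(1))\,\frac{d^2}{2\log p}=(1+\log x_c+o(1))\,\frac{d^2}{4\log d}.
$$

*Proof.* In (a), we have $\theta=0$ and $r=1$. For (b), apply Theorem 1 with $x=(1\pm\varepsilon)x_c$. The constraint $k\le p$ holds for small $\varepsilon$. ∎

The factor $1+\log x_c$ equals $1$ at $\gamma=2$, about $2.19$ at $\gamma=3$ and about $2.68$ at $\gamma=4$, and it is unbounded in $\gamma$. Thus the number of recalled facts stays on a plateau while $p=d^{2+o(1)}$, and then grows again.

The first case of (3) coincides with the annealed bound. Indeed, by permuting the outputs, a fixed $W$ recalls a fixed set of $k$ facts with probability at most $(p-k)!/p!$. Hence $\mathbb E\mathcal V_k\le1/k!=e^{-xN/\gamma+o(N)}$. Theorem 1 shows that $\mathcal V_k$ attains this exponent exactly when $\log(1+x)/x\ge2/\gamma$. For $\gamma>2$, the free entropy therefore has a transition strictly before $x_c$, similar to that of the random energy model (Derrida, 1981).

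For perfect recall, we also identify the order parameter of the replica calculation. Write $H=H_{[p]}$ and $\cos(W,H)=\langle W,H\rangle/(\|W\|_F\|H\|_F)$.

**Theorem 2 (Overlap of Typical Solutions).** *Let $p\log p/d^2\to\alpha\in(0,1/2)$, in either problem. On the high-probability event $\mathcal V_p>0$, draw $W^1,W^2$ independently from $\pi$ conditioned on $\mathcal R(W)=[p]$. Then, in probability,*

$$
\cos(W^1,H)\to\sqrt{2\alpha},\qquad d^{-2}\,\mathrm{Tr}(W^1W^{2\top})\to2\alpha .
$$

Claim 1 of Giorlandino et al. (2026a) gives the expansion $\frac12\log(1-q)+\frac{1/2-\alpha}{1-q}$ as the overlap $q$ tends to one. This expression is stationary at $q=2\alpha$, where it equals $\frac12\log(1-2\alpha)+\frac12$. Apart from the additive constant, which is immaterial as $q\to1$, it therefore gives the true overlap and free entropy at every load below capacity.

### 3.3 Insights into the proof

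The upper bound must cover every matrix, including those dominated by a few singular directions. For such matrices, the strongest competitor need not score $\tau\|W\|_F$. We treat the leading singular directions separately from the bulk, a device also used for ellipsoid fitting by Misiakiewicz & Wen (2026).

Let $m=\lceil d/\ell^2\rceil$, and let $\|\cdot\|$ denote the Euclidean norm of a vector or the operator norm of a matrix. A *split* of $W$ is a decomposition $W=L+B$ in which $L$ consists of the $m$ leading terms of a singular value decomposition. Thus $L=PW$ for an orthogonal projection $P$ of rank $m$, and $LB^\top=0$. Put

$$
\beta=\|B\|_F+\ell^2\|B\|,\qquad M_\mu(W)=\max_{\rho\in[p]}u^{(\mu)\top}_\rho We_\mu .
$$

Call a pair of constants $s,t\ge0$ *admissible* if $s^2+t^2<1$ and $s^2<1-1/\gamma$.

**Lemma 1 (Uniform Lower Bound on the Largest Score).** *Assume (1) and let $(s,t)$ be admissible. W.h.p., for every $W$ with $\|W\|_F=1$ and every split of $W$, all but at most $k/\sqrt\ell$ indices $\mu\in[p]$ satisfy*

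$$
\|Be_\mu\|\le\beta+p^{-9},\qquad M_\mu(W)\ge\tau\big(s\|Le_\mu\|+t\beta\big)-p^{-9}.
$$

The proof is in Section B. This bound reduces recall to a single linear inequality for the vector of targets $\mathbf u=(u_1,\dots,u_p)$, which is standard Gaussian in both problems.

**Lemma 2 (Reduction to One Constraint).** *Assume (1) and fix $x_-\in(0,x)$. There is a deterministic set $\Omega$ with $\log|\Omega|\le\theta xN/2+o(N)$ such that the following holds. To each $\omega\in\Omega$ correspond a subspace $\mathcal H_\omega\subset(\mathbb R^d)^p$, of dimension between $N$ and $N+k$, and a measurable map $W\mapsto y_\omega(W)$ into its unit sphere. Both depend on the data only through the inputs. W.h.p., every $W$ with $|\mathcal R(W)|\ge k$ satisfies*

$$
\langle\mathbf u,y_\omega(W)\rangle\ge\sqrt{x_-N}\quad\text{for some }\omega\in\Omega .
$$

Section C proves this lemma and deduces both upper bounds by a truncated first moment.

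The lower bound, in Section D, plants a set of facts together with a matrix that recalls most of them. The planting shifts the inputs and also reduces their variance in certain directions. This reduction keeps the planted instance close to a typical one, and lets the argument reach $x_c$.

The general tools of Section D are borrowed. They are transfer from a planted model (Achlioptas & Coja-Oghlan, 2008), conditioning in the second moment (Banks et al., 2016), and amplification by concentration (Frieze, 1990). To remove the last errors when $\gamma=2$, we adapt the idea of Barnfield et al. (2026) of reserving a block of coordinates for repairs. Theorem 2 is proved in Section E.

## 4 Concluding perspectives

We determined the volume of the linear associative memories that recall a prescribed number of facts, for all polynomial vocabulary sizes. The original and decoupled problems have the same free entropy, the same optimal recall and, for perfect recall, the same overlap.

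Our results concern the leading order, and do not describe finite-size corrections. For $\gamma>2$, the proof also gives no efficient way to choose the facts to keep. It would be interesting to know whether training can reach the optimum of Corollary 1(b), or whether selecting the facts is computationally hard.

## A Gaussian Estimates

We always take $d$ large. Constants $c,C>0$ may depend on the fixed parameters, and $\Phi$ is the standard normal distribution function. We use the following classical results (Davidson & Szarek, 2001; Boucheron et al., 2013; Vershynin, 2018), in which $g$ is a standard Gaussian vector.

- **Concentration.** If $f$ is 1-Lipschitz, then $\operatorname{Var}f(g)\le1$ and $\mathbb P(\pm(f(g)-\mathbb Ef(g))\ge t)\le e^{-t^2/2}$.
- **Singular values.** For $n\ge n'$, all singular values of an $n\times n'$ standard Gaussian matrix lie within $\sqrt{n'}+t$ of $\sqrt n$, with probability at least $1-2e^{-t^2/2}$.
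- **Hanson–Wright.** $\mathbb P(|g^\top Ag-\operatorname{Tr}A|>t)\le2\exp(-c\min\{t^2/\|A\|_F^2,\ t/\|A\|\})$.
- **Chi-squared tails.** The quantity $e^{-nh(z)/2}$ bounds $\mathbb P(\chi_n^2\ge zn)$ for $z\ge1$, and $\mathbb P(\chi^2_n\le zn)$ for $0<z\le1$.
- **Slepian.** If $X_1,\dots,X_n$ are jointly Gaussian and centred, with unit variances and correlations at most $\zeta\in[0,1)$, then $\mathbb P(\max_iX_i\le t)\le\mathbb P(\sqrt\zeta\, g_0+\sqrt{1-\zeta}\max_{1\le i\le n}g_i\le t)$.
- **Shifts.** If $\mathcal C=-\mathcal C$, then $\mathbb P(g\in a+\mathcal C)\ge e^{-\|a\|^2/2}\,\mathbb P(g\in\mathcal C)$.
- **Nets.** Any subset of a ball of radius $R$ in $\mathbb R^n$ contains a $\delta$-net of size at most $(1+2R/\delta)^n$.
- **Binomial tails.** A binomial variable with mean $\lambda$ is at least $j\in\mathbb N$ with probability at most $\lambda^j/j!\le(e\lambda/j)^j$. It is at most $\lambda/2$ with probability at most $e^{-\lambda/8}$.

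By Hanson–Wright and a union bound, w.h.p.

$$
\max_\mu\|e_\mu\|\le2\sqrt d,\qquad \big|\langle v,v'\rangle-d\,\mathbb 1_{v=v'}\big|\le\ell\sqrt d\quad\text{for all output vectors }v,v'. \tag{5}
$$

We use (5) to control the approximation error in every net argument below.

## B The Largest Score: Proof of Lemma 1

### B.1 Regularity of the outputs

**Lemma B.1.** *W.h.p., each of the lists $(v_\rho)_\rho=(u_\rho^{(\mu)})_\rho$ has the following properties.*

*(R1) For all $T\subset[p]$ and $y\in\mathbb R^d$, we have $\sum_{\rho\in T}\langle v_\rho,y\rangle^2\le C(d+|T|\ell)\|y\|^2$.*

*(R2) For every unit vector $y$ and every integer $j\ge0$ with $p\Phi(-j-1)\ge d\ell^2$, at least $p\Phi(-j-1)/2$ indices satisfy $\langle v_\rho,y\rangle\ge j$.*

*(R3) For every $d\times d$ matrix $A$ with $\|A\|_F=1$ and $\|A\|^2\le\ell^3/d$, all but at most $d\ell^7$ indices satisfy $\big|\|A^\top v_\rho\|-1\big|\le3/\ell$.*

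*Proof.* The failure probabilities below are $o(1/p)$, which permits a union bound over the lists.

For (R1), apply the singular value bound with $t^2=2(d+2|T|\ell)$. The sum of the failure probabilities over nonempty $T$ is $O(e^{-d})$.

For (R2), take a $1/d$-net of the sphere, of size $e^{O(d\ell)}$. At a net point, the number of projections exceeding $j+1$ is less than half its mean with probability at most $e^{-d\ell^2/8}$. There are $O(\tau)$ relevant values of $j$. Passing from the net to the sphere changes each projection by at most $2/\sqrt d$.

For (R3), take a $1/d$-net of the given set of matrices, of size $e^{O(N\ell)}$. For fixed $A$, the variance bound gives $1-\ell^3/d\le\mathbb E\|A^\top v_\rho\|\le1$. A deviation from $1$ by more than $2/\ell$ therefore has probability at most $2e^{-d/(2\ell^5)}$. More than $d\ell^7$ such deviations occur with probability at most $e^{-N\ell^2/3}$, which beats the size of the net. The approximation error is at most $2/\sqrt d\le1/\ell$. ∎

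### B.2 A single input

**Lemma B.2.** *Fix an admissible pair $(s,t)$. For any deterministic list satisfying (R1)–(R3) and any split $W=L+B\neq0$, a vector $e\sim\mathcal N(0,I_d)$ satisfies*

$$
\|Be\|\le\beta,\qquad \max_\rho\langle v_\rho,We\rangle\ge\tau(s\|Le\|+t\beta)
$$

*with probability at least $1-e^{-\ell^3}$.*

*Proof.* By concentration, the first inequality fails with probability at most $e^{-\ell^4/2}$.

Choose $s'>s$ and $t''>t'>t$ with $(s',t'')$ admissible. Since $LB^\top=0$, the vectors $Le$ and $Be$ are independent. Define

$$
J=\{\rho:\ \langle v_\rho,Le\rangle\ge s'\tau\|Le\|\}.
$$

Because $1-s'^2>1/\gamma$, property (R2) applies with $j=\lceil s'\tau\rceil$ and gives

$$
|J|\ge p^{1-s'^2-o(1)}\ge d^{1+c}.
$$

*Case 1: $\|B\|_F^2>d\|B\|^2/\ell^3$.* Here $\beta=(1+o(1))\|B\|_F$. Condition on $Le$, and put $A=B/\|B\|_F$ and $w_\rho=A^\top v_\rho$. Delete from $J$ the exceptional indices of (R3).

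For a remaining index $\rho$, let $T=\{\rho':|\langle w_{\rho'},w_\rho\rangle|\ge\ell^{-3}/2\}$. Apply (R1) to $y=Aw_\rho$, whose squared norm is at most $2\ell^3/d$. This gives

$$
|T|\ell^{-6}/4\le2C\ell^3(1+|T|\ell/d),
$$

so $|T|=O(\ell^9)$. A greedy selection now yields $J'\subset J$ with $|J'|\ge p^{1-s'^2-o(1)}$, on which the variables $X_\rho=\langle w_\rho,e\rangle/\|w_\rho\|$ have pairwise correlations at most $\ell^{-3}$.

These variables are functions of $Be$, so the conditioning does not affect their law. Slepian's inequality gives

$$
\begin{aligned}
\mathbb P\Big(\max_{\rho\in J'}X_\rho\le t'\tau\Big)
&\le\Phi\big(-(t''-t')\tau\ell^{3/2}\big)+\Phi\Big(\frac{t''\tau}{\sqrt{1-\ell^{-3}}}\Big)^{|J'|}\\
&\le e^{-c\ell^4}+\exp\big(-p^{1-s'^2-t''^2-o(1)}\big).
\end{aligned}
$$

Outside this event, some index scores at least $\tau\big(s'\|Le\|+t'(1-3/\ell)\|B\|_F\big)$, which is enough.

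*Case 2: $\|B\|_F^2\le d\|B\|^2/\ell^3$.* Here $\beta\le2\sqrt{d/\ell^3}\,\|B\|$. The $m$ leading singular values of $L$ are all at least $\|B\|$. Hence $\|Le\|\ge\|B\|\sqrt m/2$ with probability at least $1-e^{-cm}$, and in that case $\beta\le4\ell^{-1/2}\|Le\|$.

By (R1) with $T=J$, some $\rho\in J$ has $|\langle v_\rho,Be\rangle|\le C\tau\|Be\|$. When $\|Be\|\le\beta$, its score is at least

$$
\tau(s'\|Le\|-C\beta)\ge\tau(s\|Le\|+t\beta).\qquad∎
$$

### B.3 Uniformity over the weights

The splits $(L,B)$ of matrices with $\|W\|_F=1$ form a subset of the unit sphere of $\mathbb R^{2N}$. Choose a $p^{-10}$-net within this subset, of size $e^{O(N\ell)}$.

Condition on outputs satisfying Lemma B.1. At a fixed net point, the failures of Lemma B.2 for different inputs are independent. The probability of more than $k/\sqrt\ell$ failures is at most

$$
(pe^{-\ell^3})^{k/\sqrt\ell}\le e^{-cN\ell^{3/2}},
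$$

which beats the size of the net. Moving from a net point to a nearby split changes each side of each inequality by $O(dp^{-10})=o(p^{-9})$. This proves Lemma 1. ∎

## C Upper Bounds on the Volume and on Recall

### C.1 Reduction to one constraint (proof of Lemma 2)

**Parameters.** Choose $s_0>0$ with $\theta<s_0^2<1-1/\gamma$. Then choose $\varepsilon>0$ so small that

$$
(s_0+2\varepsilon)^2<1-1/\gamma,\qquad s_0^2+9\varepsilon<1,\qquad(1-\varepsilon)(1-9\varepsilon)x>x_- .
$$

Let $\mathcal A=\varepsilon\mathbb Z\cap[0,s_0]$ and $t(a)=\sqrt{1-9\varepsilon-a^2}$. Each pair $(a+2\varepsilon,t(a))$ with $a\in\mathcal A$ is admissible. We work on the event that Lemma 1 holds for these finitely many pairs.

Consider the pairs $(P,L)$ in which $P$ is an orthogonal projection of rank $m$, $L=PL$ and $0<\|L\|_F\le1$. They can be written as $(OO^\top,OA)$, where $O\in\mathbb R^{d\times m}$ has orthonormal columns and $A\in\mathbb R^{m\times d}$. They therefore contain a $p^{-10}$-net $\mathcal E$ in Frobenius norm with

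$$
\log|\mathcal E|=O(dm\ell)=O(N/\ell).
$$

For $(\hat P,\hat L)\in\mathcal E$, put $n_\mu=\hat Le_\mu/\|\hat Le_\mu\|$ and $\xi_\mu=\langle u_\mu,n_\mu\rangle$. The $\xi_\mu$ are i.i.d. standard Gaussians.

**Two further events.** The following hold w.h.p.

1. *At every point of $\mathcal E$, at most $k/\sqrt\ell$ indices have $\xi_\mu>s_0\tau$.* The expected number is at most $p^{1-s_0^2}\le kp^{-c}$. The binomial bound gives a failure probability of at most $e^{-c'N/\sqrt\ell}$, which beats $|\mathcal E|$.
2. *For every unit vector $w$, at most $4d$ indices have $|\langle w,e_\mu\rangle|\le p^{-2}$.* Use a $p^{-3}$-net and the threshold $2p^{-2}$. The union bound is at most $(3p^3)^d(2/p)^{4d}=o(1)$.

**Consequences of recall.** Let $|\mathcal R(W)|\ge k$, normalise $\|W\|_F=1$, and take a split with projection $P$. Choose $(\hat P,\hat L)\in\mathcal E$ within $p^{-10}$ of $(P,L)$, and set

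$$
\hat B=(I-\hat P)W,\qquad\hat\beta=\beta+p^{-8}.
$$

Then $\|\hat B-B\|_F\le p^{-10}$.

Remove from $\mathcal R(W)$ the exceptional indices of Lemma 1 and of the two events above, with $w$ the leading right singular vector of $W$. Only $o(k)$ indices are removed, so we can select a set $S$ of $k'=\lceil(1-\varepsilon)k\rceil$ remaining ones. Since $\|L\|\ge d^{-1/2}$, every $\mu\in S$ satisfies

$$
\|\hat Le_\mu\|\ge p^{-3},\qquad\|\hat Be_\mu\|\le\hat\beta .
$$

Recall gives $u_\mu^\top We_\mu=M_\mu(W)$. Hence, for every $a\in\mathcal A$,

$$
\begin{aligned}
\xi_\mu\|\hat Le_\mu\|+\langle u_\mu,\hat Be_\mu\rangle
&\ge\tau\big((a+2\varepsilon)\|\hat Le_\mu\|+t(a)\hat\beta\big)-p^{-7}\\
&\ge\tau\big((a+\varepsilon)\|\hat Le_\mu\|+t(a)\hat\beta\big).
\end{aligned}
$$

Let $a_\mu$ be the largest point of $\mathcal A$ not exceeding $\max\{\xi_\mu,0\}/\tau$. Because $\xi_\mu\le s_0\tau$, we have $\xi_\mu\le(a_\mu+\varepsilon)\tau$. Taking $a=a_\mu$, we obtain

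$$
a_\mu\xi_\mu\ge\tau a_\mu^2,\qquad\langle u_\mu,\hat Be_\mu\rangle\ge\tau\, t(a_\mu)\hat\beta . \tag{6}
$$

**The subspaces.** Let $\Omega$ consist of all tuples $\omega=(\hat P,\hat L,S,(a_\mu)_{\mu\in S})$ with $(\hat P,\hat L)\in\mathcal E$, $|S|=k'$ and $a_\mu\in\mathcal A$. By (2),

$$
|\Omega|\le|\mathcal E|\,(ep/k)^k|\mathcal A|^k=e^{\theta xN/2+o(N)}.
$$

Let $\mathcal H_\omega$ consist of the vectors that vanish outside $S$ and have the form

$$
\big(c_\mu n_\mu+t(a_\mu)Ae_\mu\big)_{\mu\in S},\qquad c\in\mathbb R^S,\ A\in\mathbb R^{d\times d}.
$$

The inputs in $S$ span $\mathbb R^d$ almost surely and $t(a_\mu)>0$, so $N\le\dim\mathcal H_\omega\le N+k$.

Define $y_\omega(W)$ by normalising the vector

$$
Y=\big(a_\mu n_\mu+t(a_\mu)\hat Be_\mu/\hat\beta\big)_{\mu\in S}\in\mathcal H_\omega .
$$

This makes sense for every $\omega$ and every $W\ne0$, since $\beta$ depends only on the singular values of $W/\|W\|_F$. If $W=0$ or $Y=0$, normalise $(n_\mu)_{\mu\in S}$ instead.

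For the tuple constructed from $W$ above, $n_\mu$ lies in the range of $\hat P$ and is therefore orthogonal to $\hat Be_\mu$. Together with (6), this gives

$$
\|Y\|^2\le(1-9\varepsilon)k',\qquad\langle\mathbf u,Y\rangle\ge\tau(1-9\varepsilon)k'.
$$

Thus $\langle\mathbf u,y_\omega(W)\rangle\ge\tau\sqrt{(1-9\varepsilon)k'}\ge\sqrt{x_-N}$. ∎

### C.2 Truncated annealed computation

Fix $r_+>r$, and let $\Pi_\omega$ be the orthogonal projection onto $\mathcal H_\omega$. Given the inputs, $\|\Pi_\omega\mathbf u\|^2$ is chi-squared with $N+o(N)$ degrees of freedom. Since $h(r_+)>\theta x$, a union bound shows that w.h.p.

$$
\|\Pi_\omega\mathbf u\|^2\le r_+N\quad\text{for all }\omega\in\Omega. \tag{7}
$$

If $x>x_c$, choose $r<r_+<x_-<x$. By Lemma 2, a matrix recalling $k$ facts would contradict (7). This proves Theorem 1(b).

If $x<x_c$, Lemma 2 and (7) show that w.h.p. $\mathcal V_k$ is at most

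$$
\overline{\mathcal V}=\sum_{\omega\in\Omega}\int\mathbb 1\Big\{\langle\mathbf u,y_\omega(W)\rangle\ge\sqrt{x_-N},\ \|\Pi_\omega\mathbf u\|^2\le r_+N\Big\}\,d\pi(W).
$$

Fix $W$ and the inputs. Then $\langle\mathbf u,y_\omega(W)\rangle$ is standard Gaussian and is independent of the remaining components of $\Pi_\omega\mathbf u$. Therefore

$$
\begin{aligned}
\mathbb E\overline{\mathcal V}&\le|\Omega|\,e^{-x_-N/2}\,\mathbb P\big(\chi^2_{N-1}\le(r_+-x_-)N\big)\\
&\le\exp\Big(\tfrac N2\big[\theta x-x_--h(\min\{1,r_+-x_-\})\big]+o(N)\Big).
\end{aligned}
$$

Apply Markov's inequality, then let $x_-\uparrow x$ and $r_+\downarrow r$. By (4), this proves the upper bound in Theorem 1(a). We used only that $\pi$ is a deterministic probability measure. ∎

## D Lower Bound on the Quenched Volume

Assume $x<x_c$ and fix $x'\in(x,r)$, where $r=r(x)$. Set

$$
z=\min\{1+x',r\},\qquad\sigma^2=z-x'\in(0,1],\qquad \psi=\tfrac12\big[x'+h(\sigma^2)-\theta x\big]>0 .
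$$

Then $h(z)\le\theta x$. By (4), $\psi\to-\varphi_\gamma(x)$ as $x'\downarrow x$.

Define $\kappa>0$ by $\sqrt{x'/x}=1+3\kappa$. If $\gamma>2$, set $\delta=0$. If $\gamma=2$, fix $0<\delta\le\kappa^2/100$ with $(1-\delta)(1+3\kappa)>1+2\kappa$.

Put $d_2=\lfloor\delta d\rfloor$ and $d_1=d-d_2$. Accordingly, write $e_\mu=(e'_\mu,e''_\mu)$ and $W=(W',W'')$, with $W'\in\mathbb R^{d\times d_1}$. Let $X$ be the $p\times d_1$ matrix with rows $e'_\mu$. For $T\subset[p]$, let $X_T$ and $U_T$ have rows $e'_\mu$ and $u_\mu$, respectively, for $\mu\in T$.

Let $\Lambda=(1+2\sqrt{d/k})^2=1+o(1)$, and let $\mathcal S$ be the family of $k$-subsets $S$ with $\|U_S\|^2\le\Lambda k$. By the singular value bound and Markov's inequality, w.h.p. $\mathcal S$ contains at least half of all $k$-subsets. For the rest of this section, we fix outputs that satisfy this property and (5). All estimates are uniform over such outputs.

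### D.1 The planted model

Under $\mathbb P$, the matrices $X$ and $W'$ are independent and standard Gaussian. For a subset $T$ of a member of $\mathcal S$, define the law $\mathbb Q_T$ by replacing the rows in $T$ with

$$
X_T=\sqrt{x'/k}\;U_TW'+\Gamma .
$$

Here $\Gamma$ is independent of everything else, and its columns are i.i.d.

$$
\mathcal N\big(0,\ I-(1-\sigma^2)U_TU_T^\top/k\big).
$$

This covariance is positive definite, since $(1-\sigma^2)\Lambda<1$. After integrating out $W'$, the columns of $X_T$ are i.i.d.

$$
\mathcal N\big(0,\ I+(z-1)U_TU_T^\top/k\big). \tag{8}
$$

Let $f_T(X,W')=d\mathbb Q_T/d\mathbb P$, and let $\bar f_T(X)$ be the corresponding density of $X$ alone. These laws are *consistent*: for $T\subset S$, the pair $(X_T,W')$ has the same law under $\mathbb Q_S$ and $\mathbb Q_T$.

Finally, under $\mathbb Q$, draw $S$ uniformly from $\mathcal S$ and then draw $(X,W')$ from $\mathbb Q_S$. The densities of $(X,W')$ and of $X$ are

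$$
f=\frac1{|\mathcal S|}\sum_{S\in\mathcal S}f_S,\qquad\bar f=\frac1{|\mathcal S|}\sum_{S\in\mathcal S}\bar f_S .
$$

**Lemma D.1 (Cost of Planting).** *With $\mathbb Q$-probability tending to one, $f\le e^{N\psi+o(N)}$ and $\bar f\le e^{o(N)}$, with deterministic $o(N)$ terms.*

*Proof.* Fix the planted set $S$ and a subset $T\subset S$. The eigenvalues $\lambda_1,\dots,\lambda_d$ of $U_T^\top U_T/k$ lie in $[0,\Lambda]$. By (5), their sum is at most $(1+o(1))d|T|/k$. The formula for the relative entropy of Gaussians gives

$$
\begin{aligned}
\mathbb E_{\mathbb Q_T}\log f_T&=\frac{d_1}2\sum_i\big[x'\lambda_i+h(1-(1-\sigma^2)\lambda_i)\big],\\
\mathbb E_{\mathbb Q_T}\log\bar f_T&=\frac{d_1}2\sum_ih(1+(z-1)\lambda_i).
\end{aligned}
$$

Each summand is convex in $\lambda_i$ and vanishes at zero. It is therefore at most $\lambda_i/\Lambda$ times its value at $\Lambda$. Consequently, the two expectations are at most

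$$
\frac{|T|}k\,\frac N2\big(x'+h(\sigma^2)\big)+o(N)\qquad\text{and}\qquad\frac{|T|}k\,\frac N2\,\theta x+o(N). \tag{9}
$$

Next we control the fluctuations. Under a law $\mathcal N(0,\Sigma)$, its log-density relative to $\mathcal N(0,I)$ differs from its mean by $\frac12[g^\top(\Sigma-I)g-\operatorname{Tr}(\Sigma-I)]$, with $g$ standard Gaussian. For both $f_T$ and $\bar f_T$, the matrix $\Sigma-I$ has bounded operator norm. It also has rank at most $2N$, since each of the $d_1$ columns contributes rank at most $2d$.

By Hanson–Wright, a deviation of $N\ell^{-1/4}$ has probability at most $2e^{-cN/\sqrt\ell}$. There are only $2^k=e^{O(N/\ell)}$ subsets of $S$. By consistency, w.h.p. under $\mathbb Q_S$ the bounds (9) therefore hold for $\log f_T$ and $\log\bar f_T$ themselves, simultaneously for all $T\subset S$.

The rows outside $S$ are standard Gaussian and independent of $(X_S,W')$. Integrating them out and using consistency gives

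$$
\mathbb E_{\mathbb Q_S}[f_{S'}\mid X_S,W']=f_{S\cap S'},\qquad S'\in\mathcal S.
$$

At most a fraction $2(k/p)^{|T|}$ of the members of $\mathcal S$ contain a given set $T$. Hence

$$
\mathbb E_{\mathbb Q_S}[f\mid X_S,W']\le2\sum_{T\subset S}(k/p)^{|T|}f_T .
$$

By (2) and (9), w.h.p. every term of this sum is at most $\exp(N\psi|T|/k+o(N))$. The sum is thus at most $e^{N\psi+o(N)}$. In the same way, w.h.p.

$$
\mathbb E_{\mathbb Q_S}[\bar f\mid X_S]\le2\sum_{T\subset S}(k/p)^{|T|}\bar f_T\le e^{o(N)}.
$$

The conditional Markov inequality, with an extra factor $d$, completes the proof. ∎

### D.2 Margins of the planted matrix

Define the *deficit* of input $\mu$ by

$$
\Delta_\mu(X,W')=\Big[\kappa\tau-\frac1d\min_{\rho\ne\mu}\langle u_\mu-u^{(\mu)}_\rho,W'e'_\mu\rangle\Big]_+ .
$$

For a constant $c_0>0$, let $\mathcal W(X)$ be the set of matrices $W'$ with $\|W'\|\le3\sqrt d$ for which some $k$-subset $S$ satisfies

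$$
\sum_{\mu\in S}\Delta_\mu^2\le Np^{-c_0},\qquad\max_{\mu\in S}\Delta_\mu\le4\tau . \tag{10}
$$

**Lemma D.2.** *If $c_0$ is small enough in terms of $\kappa$, then $\mathbb Q(W'\in\mathcal W(X))\to1$.*

*Proof.* The matrix $W'$ is standard Gaussian under $\mathbb Q$, so w.h.p. $\|W'\|\le3\sqrt d$. By Hanson–Wright and (5), w.h.p. we also have

$$
\langle W'^\top v,W'^\top v'\rangle=dd_1\big(\mathbb 1_{v=v'}+o(1)\big)
$$

uniformly over the output vectors. Condition on such a $W'$ and on the planted set $S$. For $\mu\in S$,

$$
\frac1d\langle u_\rho^{(\mu)},W'e'_\mu\rangle=(1-\delta)(1+3\kappa)\,\tau\,\mathbb 1_{\rho=\mu}+o(\tau)+Z_{\mu\rho},
$$

where $Z_{\mu\rho}$ is a centred Gaussian of variance at most $1+o(1)$. Since $(1-\delta)(1+3\kappa)>1+2\kappa$,

$$
\Delta_\mu\le\big(\max_\rho Z_{\mu\rho}-(1+\kappa/2)\tau\big)_++\big(-Z_{\mu\mu}-\kappa\tau/2\big)_+ .
$$

For a standard Gaussian $g$ and $a\ge0$, we have $\mathbb E(g-a)_+^2\le e^{-a^2/2}$. Summing over $\rho$ gives $\mathbb E\Delta_\mu^2\le p^{-\kappa^2/4+o(1)}$. Markov's inequality now yields the first part of (10) for $c_0<\kappa^2/4$. The second part holds because w.h.p. $|Z_{\mu\rho}|\le2\tau$ for all $\mu$ and $\rho$. ∎

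Let $F(X)$ be the standard Gaussian measure of $\mathcal W(X)$. Write the first bound of Lemma D.1 as $f\le e^{N\psi_d}$, with $\psi_d\to\psi$, and set

$$
\mathcal X=\{X:\ F(X)\ge e^{-N\psi_d}/d\}.
$$

Restricting to the event on which $W'\in\mathcal W(X)$ and $f\le e^{N\psi_d}$, we obtain

$$
\mathbb Q(X\notin\mathcal X)\le o(1)+e^{N\psi_d}\,\mathbb E_{\mathbb P}\big[F(X)\mathbb 1_{X\notin\mathcal X}\big]\le o(1)+1/d . \tag{11}
$$

It remains to transfer this conclusion to the true law of the inputs.

### D.3 The case $\gamma>2$

Here $W=W'$. By (11) and the bound on $\bar f$, we have $\mathbb P(X\in\mathcal X)\ge e^{-o(N)}$.

Let $D(X)$ be the Frobenius distance from $X$ to $\mathcal X$. Gaussian concentration gives $\mathbb P(X\in\mathcal X)\le e^{-(\mathbb ED)^2/2}$, so $\mathbb ED=o(d)$. Hence, w.h.p. under $\mathbb P$, there is $\tilde X\in\mathcal X$ with $\|X-\tilde X\|_F=o(d)$.

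Take any $W\in\mathcal W(\tilde X)$, with its set $S$. The deficit $\Delta_\mu$ is 12-Lipschitz in $e_\mu$, because $\|W\|\le3\sqrt d$ and the outputs have norm at most $2\sqrt d$. Therefore

$$
\Big(\sum_{\mu\in S}\Delta_\mu(X,W)^2\Big)^{1/2}\le dp^{-c_0/2}+12\|X-\tilde X\|_F=o(d).
$$

A fact that is not recalled has deficit at least $\kappa\tau$. The set $S$ thus contains only $o(N/\tau^2)=o(k)$ such facts, uniformly in $W$. For each fixed $\varepsilon>0$, it follows that w.h.p.

$$
\mathcal V_{\lceil(1-\varepsilon)k\rceil}\ge F(\tilde X)\ge e^{-N\psi-o(N)}.
$$

Letting $x'\downarrow x$ brings the exponent $-\psi$ arbitrarily close to $\varphi_\gamma(x)$.

Now apply this conclusion with $\lceil k/(1-\varepsilon)\rceil$ in place of $k$. This is allowed for small $\varepsilon$, since $k=o(p)$ and $x<x_c$. Continuity of $\varphi_\gamma$ gives the lower bound in Theorem 1(a) as $\varepsilon\to0$.

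### D.4 The case $\gamma=2$

We may now have $k=p$, so we cannot afford to lose any fact. On the other hand, $z=r=1$. By (8), $X$ has the same law under $\mathbb Q$ and $\mathbb P$, and (11) shows that $X\in\mathcal X$ w.h.p. We repair the deficits using the reserved coordinates $e''_\mu$, which are independent of everything used so far.

Fix $X\in\mathcal X$ and $W'\in\mathcal W(X)$. Let $S$ be the first set, in a fixed ordering, that satisfies (10). Define

$$
R=\frac2{d_2}\sum_{\nu\in S}\Delta_\nu\,u_\nu e''^{\top}_\nu .
$$

Since $\mathbb E\|R\|_F^2=O(Np^{-c_0})$, w.h.p. $\|R\|_F^2\le N/\ell$. W.h.p. we also have $\|e''_\mu\|^2=(1+o(1))d_2$ for all $\mu$.

For $\mu\in S$ and $\rho\ne\mu$, put $w=u_\mu-u_\rho^{(\mu)}$. Then

$$
\frac1d\langle w,Re''_\mu\rangle=\frac2{dd_2}\sum_{\nu\in S}\Delta_\nu\langle w,u_\nu\rangle\langle e''_\nu,e''_\mu\rangle .
$$

The term $\nu=\mu$ equals $(2+o(1))\Delta_\mu\ge\Delta_\mu$. Given $e''_\mu$, the remaining sum is a centred Gaussian. By (5), we have $|\langle w,u_\nu\rangle|\le2\ell\sqrt d$ for $\nu\notin\{\mu,\rho\}$, and $|\langle w,u_\rho\rangle|\le2d$. By (10), the variance of the remaining sum is thus at most

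$$
Cd^{-3}\big(\ell^2d\cdot Np^{-c_0}+\tau^2d^2\big)\le p^{-c}.
$$

A union bound shows that w.h.p., for all such $\mu$ and $\rho$,

$$
d^{-1}\langle w,Re''_\mu\rangle\ge\Delta_\mu-1 . \tag{12}
$$

Consider the symmetric set

$$
\mathcal C=\big\{G\in\mathbb R^{d\times d_2}:\ d^{-1}|\langle u_\rho^{(\mu)},Ge''_\mu\rangle|\le\kappa\tau/4\ \text{ for all }\mu,\rho\big\}.
$$

For standard Gaussian $G$, each of these linear forms has variance at most $2\delta$. Hence $\mathcal C$ has Gaussian measure at least $1-2p^{2-\kappa^2/(32\delta)}\ge1/2$. By the shift inequality, $R+\mathcal C$ has measure at least $e^{-N/(2\ell)}/2$.

If $W''\in R+\mathcal C$, then (12) and the definition of $\Delta_\mu$ give

$$
d^{-1}\langle w,We_\mu\rangle\ge(\kappa\tau-\Delta_\mu)+(\Delta_\mu-1)-\kappa\tau/2>0 .
$$

Thus $W=(W',W'')$ recalls every fact in $S$.

The repair fails with probability $o(1)$ over the reserved coordinates, uniformly in $W'\in\mathcal W(X)$. By Fubini's theorem and Markov's inequality, w.h.p. it succeeds on a subset of $\mathcal W(X)$ of measure at least $F(X)/2$. Consequently,

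$$
\mathcal V_k\ge\tfrac14F(X)\,e^{-N/(2\ell)}\ge e^{-N\psi-o(N)} .
$$

Letting $x'\downarrow x$ completes the proof of Theorem 1. ∎

## E The Overlap: Proof of Theorem 2

Here $k=p$ and $x=2\alpha<1$. We use the following estimate. If $g$ is standard Gaussian in $\mathbb R^n$ and $\Pi$ is an orthogonal projection of corank $j=o(n)$, then for fixed $b\in(0,1)$,

$$
\mathbb P(\|\Pi g\|^2\le b\|g\|^2)\le b^{n/2}e^{o(n)}. \tag{13}
$$

Indeed, for $0<\lambda<1/b$, Chernoff's bound gives $(1-\lambda b)^{-j/2}(1+\lambda(1-b))^{-(n-j)/2}$. Let $n\to\infty$ and then $\lambda\uparrow1/b$. The case $j=1$ bounds the measure of a spherical cap.

By Corollary 1(a), $\mathcal V_p=(1-x)^{N/2}e^{o(N)}$ w.h.p. Any set of $\pi$-measure at most $(1-x)^{N/2}e^{-cN}$ is therefore negligible under the conditioned measure.

**Alignment with the Hebbian matrix.** Let $E$ have rows $e_\mu$. Given $E$, the matrix $H$ is distributed as $G(E^\top E)^{1/2}$, with $G$ a standard Gaussian $d\times d$ matrix. W.h.p. all singular values of $E$ are $(1+o(1))\sqrt p$, and so

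$$
\|H\|_F=(1+o(1))\,d\sqrt p,\qquad\|H\|=O(\sqrt{pd}).
$$

Fix a small $\eta>0$. Then choose $\varepsilon\in(0,\eta)$ so that

$$
b:=(1-\eta)\big(1-(1-2\varepsilon)^2x\big)<1-x .
$$

Let $W$ be a solution, normalised so that $\|W\|_F=1$. Then $\langle W,H\rangle=\sum_\mu M_\mu(W)$, and every term is nonnegative by (R2) with $j=0$. Lemma 1 with $(s,t)=(0,1-\varepsilon)$ gives, uniformly over solutions,

$$
\cos(W,H)\ge(1-\varepsilon)\sqrt x\,\|B\|_F-o(1). \tag{14}
$$

Choose $\hat P$ and $\hat B=(I-\hat P)W$ as in Section C.1. Since $|\langle\hat PW,H\rangle|\le\sqrt m\,\|H\|=o(\|H\|_F)$, inequality (14) implies

$$
\langle\hat B,H\rangle/\|H\|_F\ge(1-\varepsilon)\sqrt x\,\|\hat B\|_F-o(1).
$$

A solution with $\|\hat B\|_F^2\le1-\eta$ therefore satisfies one of two conditions:

1. $\|\hat B\|_F^2\le(1-x)/2$;
2. $\|\hat B\|_F^2\le1-\eta$ and $\cos(\hat B,(I-\hat P)H)\ge(1-2\varepsilon)\sqrt x$.

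Fix $\hat P$ and the data. Under $\pi$, the direction of $\hat B$ is uniform in a space of dimension $N-dm$ and is independent of $\|\hat B\|_F$. By (13), the two conditions have $\pi$-measure at most $((1-x)/2)^{N/2}e^{o(N)}$ and $b^{N/2}e^{o(N)}$, respectively. Both remain negligible after a union over the $e^{o(N)}$ points of $\mathcal E$.

A typical solution thus has $\|B\|_F^2\ge1-\eta-o(1)$. Since $\eta$ is arbitrary, (14) gives $\cos(W,H)\ge\sqrt x-o(1)$ in probability. Conversely, (13) shows that the set $\{\cos(W,H)\ge\sqrt x+\eta\}$ is negligible. Hence $\cos(W^1,H)\to\sqrt x$.

**Two solutions.** For $a=1,2$, write

$$
\frac{W^a}{\|W^a\|_F}=c_a\frac H{\|H\|_F}+\sqrt{1-c_a^2}\;w^a,\qquad c_a=\cos(W^a,H).
$$

Under $\pi\otimes\pi$, the directions $w^1,w^2$ are independent and uniform on the unit sphere of $H^\perp$, and are independent of $c_1,c_2$. By (13), the event

$$
c_1,c_2\ge\sqrt x-\varepsilon,\qquad|\langle w^1,w^2\rangle|\ge\eta
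$$

has measure at most $\big(1-(\sqrt x-\varepsilon)^2\big)^N(1-\eta^2)^{N/2}e^{o(N)}$. For fixed $\eta$ and small enough $\varepsilon$, this is exponentially smaller than $\mathcal V_p^2$. Thus $\langle w^1,w^2\rangle\to0$ under the conditioned measure, and $\cos(W^1,W^2)\to x$.

Finally, the set of solutions is a cone, so conditioning on it leaves $\|W^a\|_F^2$ distributed as $\chi_N^2$. We conclude that $d^{-2}\operatorname{Tr}(W^1W^{2\top})\to x=2\alpha$. ∎
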